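# Sharp bounds for the extremal index of scale mixtures without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary sequence $\mathbf Y$ of nonnegative random vectors is multiplied componentwise by an independent stationary sequence $\mathbf T$ of nonnegative factors. We assume that $\mathbf Y$ is strong-mixing, with continuous unbounded margins and unit extremal index, and ask how small the extremal index of the product can be. For arbitrary margins of $\mathbf T$ and any positive strong-mixing rate, we prove a lower bound and construct unfavourable factors. This yields a necessary and sufficient condition for the index to be unit for all factors with given margins and rate, and another for all ergodic factors with given margins. For Pareto-type $\mathbf Y$, the second condition is exactly Breiman's tail relation. If all margins have Pareto tails with a common exponent and the rate is of order $m^{-\gamma}$, the possible marginal extremal indices fill exactly the interval $[\gamma/(1+\gamma),1]$, although the product is tail independent at every nonzero lag.

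**Keywords:** extremal index, factor models, strong mixing, Breiman's lemma, tail independence

## 1 Introduction

Products of a noise and an independent random scale serve as models for insurance losses (Lescourret and Robert [17] 2006), financial returns (Davis and Mikosch [7] 2001) and environmental extremes (Huser and Wadsworth [15] 2019).

Consider the vectors $\mathbf X_n$, $n\in\mathbb Z$, with components $X_{nj}=Y_{nj}T_{nj}$, $j=1,\dots,d$. Unless otherwise stated, we assume that

- **(a)** $\mathbf Y$ is nonnegative, stationary and strong-mixing, has unit extremal index, and its marginal distribution functions (d.f.'s) $F_j$ are continuous with infinite right endpoint;
- **(b)** $\mathbf T$ is nonnegative, stationary and independent of $\mathbf Y$, with marginal d.f.'s $H_j$ such that $H_j(0)<1$.

Ferreira and Ferreira ([14], 2013) studied such products when $1-F_j$ is regularly varying with index $-\beta_j<0$ (Pareto-type) and $T_{nj}$ has a moment of order greater than $\beta_j$. Under strong mixing and a local dependence condition, they found that tail independence of $\mathbf Y$ forces a unit extremal index for $\mathbf X$, regardless of the dependence among the factors.

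Here we drop both tail assumptions and determine how far that conclusion extends. We bound the extremal index from below in terms of the margins and the mixing rate of $\mathbf T$ (Section 2). We then construct factors that attain the bound for the marginal indices, and every larger value up to one, provided that a certain limit exists (Section 3). Without that proviso, we obtain necessary and sufficient conditions for the index to be unit for all factors with given margins and rate, and for all ergodic factors with given margins (Section 4).

When the tails of $Y_{nj}$ and $T_{nj}$ are both asymptotically proportional to $x^{-\beta}$ and the rate is of order $m^{-\gamma}$, the least marginal index is $\gamma/(1+\gamma)$ (Section 5). A simple max-autoregression attains this value for $\gamma=\beta$ (Section 6). No mixing rate is required of $\mathbf Y$ anywhere.

The case of lighter-tailed factors is well understood; see also [7] and, for ergodic factors, Stehr and Rønn-Nielsen ([21], 2023). It rests on Breiman's lemma ([6], 1965), whose validity under a borderline moment is discussed by Denisov and Zwart ([8], 2007). Mikosch and Rezapour ([18], 2013) treat heavier-tailed factors, and remark that clustering can also be expected when the two tail indices coincide. For that case, Dyszewski and Mikosch ([12], 2020) study regular variation of finite-dimensional products. As we shall see, finite-dimensional tail dependence does not determine the extremal index there.

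The closest results concern specific models. Smith ([20], 1988) gave a sequence with index below one and no clusters in the limit. Bai and Wang ([3], 2023) found that, in a multiple-stable model built from products of equally heavy terms, the index is a proper fraction of the value predicted by finite lags; see also Bai *et al.* ([2], 2024). The examples of Section 5 are of this kind. Durieu and Wang ([11], 2022) describe a phase transition for a particular long memory process under multiplicative noise. To our knowledge, neither a sharp bound over all factors with a given rate nor the criteria of Section 4 were known.

Two ideas are borrowed. Coupling the quantile function with the mixing rate, and testing optimality on processes that linger at high values, follows Doukhan *et al.* ([10], 1994); mixing rates are applied to maxima in Doukhan *et al.* ([9], 2015). Keeping one exceedance per cluster goes back to O'Brien ([19], 1987). We decluster with a window that depends on the height of the observation, which handles all levels at once.

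## 2 Preliminary results and a lower bound

We write $\bar F=1-F$, $G_j$ for the d.f. of $X_{nj}$, and $\mathbf M_n=(M_{n1},\dots,M_{nd})$ for the componentwise maximum of $\mathbf X_1,\dots,\mathbf X_n$. Since $\bar G_j$ is positive and continuous on $(0,\infty)$, each $\boldsymbol\tau\in[0,\infty)^d$ has *normalized levels* $\mathbf u_n$, that is, levels with $n\bar G_j(u_{nj})\to\tau_j$. We allow $u_{nj}=\infty$ if $\tau_j=0$.

If $nP(\mathbf X_1\not\le\mathbf u_n)\to\ell(\boldsymbol\tau)$ and $P(\mathbf M_n\le\mathbf u_n)\to e^{-\theta_{\mathbf X}(\boldsymbol\tau)\ell(\boldsymbol\tau)}$ for all $\boldsymbol\tau\ne\mathbf 0$, then $\theta_{\mathbf X}$ is the multivariate extremal index. The marginal index $\theta_{X_j}$ is defined by $P(M_{nj}\le u_{nj})\to e^{-\theta_{X_j}\tau_j}$. We say that $\mathbf X$ has *unit extremal index* if
$$P(\mathbf M_n\le\mathbf u_n)-P(\mathbf X_1\le\mathbf u_n)^n\to0$$
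for all normalized levels, and likewise for $\mathbf Y$. This means $\theta_{\mathbf X}\equiv1$ whenever $\ell$ exists.

Let $\alpha_{\mathbf T}(m)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\mathbf T_i,i\le0)$ and $B\in\sigma(\mathbf T_i,i\ge m)$. A *rate* is a nonincreasing sequence $a_m\in(0,1)$, $m\ge1$, tending to zero. We put $a(x)=a_{\lceil x\rceil}$ for $x>0$. The class $\mathcal T(H,a)$ consists of all $\mathbf T$ satisfying (b), with given margins $H_j$, such that $\alpha_{\mathbf T}(m)\le a_m$ for all $m$.

For such $\mathbf T$, the sequence $\mathbf X$ is strong-mixing, being a function of two independent strong-mixing sequences ([14], Proposition 3.1; Bradley [5] 2005, Section 5). Hence $P(\mathbf M_n\le\mathbf u_n)-P(\mathbf M_{[n/k]}\le\mathbf u_n)^k\to0$ for each fixed $k$. This is the block argument of Leadbetter ([16], 1983): delete the last $[\sqrt n]$ terms of each block and apply the mixing inequality. Since $kP(\mathbf M_{[n/k]}\not\le\mathbf u_n)\le\sum_j\tau_j+o(1)$, it follows that
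$$\lim_{k\to\infty}\limsup_{n\to\infty}\big|\log P(\mathbf M_n\le\mathbf u_n)+kP(\mathbf M_{[n/k]}\not\le\mathbf u_n)\big|=0.\tag{1}$$
In particular,
$$-\log P(\mathbf M_n\le\mathbf u_n)\le nP(\mathbf X_1\not\le\mathbf u_n)+o(1).\tag{2}$$

The variables $W_{ij}=\bar F_j(Y_{ij})$ are uniform, and $Y_{ij}=y_j(W_{ij})$ almost surely, where $y_j(w)=F_j^{-1}(1-w)$. Define
$$p_{j,u}(w)=\bar H_j\big(u/y_j(w)\big),\qquad 0<w<1,$$
and $p_{j,u}(w)=0$ for $w\ge1$. This is the probability of $X_{ij}>u$ given $W_{ij}=w$. It is nonincreasing in $w$, and so
$$\int_0^1p_{j,u}(w)\,dw=\bar G_j(u),\qquad p_{j,u}(w)\le\bar G_j(u)/w.\tag{3}$$
Our bounds are expressed through
$$\Delta_j(u,\epsilon)=\frac1{\bar G_j(u)}\int_0^1p_{j,u}(w)\wedge\frac{a(\epsilon/w)}{\epsilon}\,dw,\qquad \kappa_j=1-\lim_{\epsilon\downarrow0}\limsup_{u\to\infty}\Delta_j(u,\epsilon).\tag{4}$$
Note that $\Delta_j\in[0,1]$ is nonincreasing in $\epsilon>0$ and depends only on $F_j$, $H_j$ and $a$.

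We will often use the following fact, obtained by integrating over the level sets of $f$. If $f\ge0$ is nonincreasing and $\mu$ is a measure on $(0,1)$, then
$$\mu((0,w])\le cw\ \text{ for all }w\quad\Longrightarrow\quad\int f\,d\mu\le c\int_0^1f(w)\,dw.\tag{5}$$

Let $W_i=\bigwedge_jW_{ij}$. Order the times by setting $i'\prec i$ if $W_{i'}<W_i$, or if $W_{i'}=W_i$ and $i'<i$. Call $i$ an *$\epsilon$-peak* if every $i'\prec i$ satisfies $|i'-i|\ge\epsilon/W_i$, and put
$$\eta(\epsilon)=\sup_{w>0}\,w^{-1}P(W_0\le w,\ 0\text{ is not an }\epsilon\text{-peak}).$$

**Proposition 2.1** *We have $\eta(\epsilon)\to0$ as $\epsilon\downarrow0$. If instead $d=1$ and $\mathbf Y$ has extremal index $\theta_Y$, then $\lim_{\epsilon\downarrow0}\eta(\epsilon)\le1-\theta_Y$.*

**Proof** Let $\theta=1$ in the first case and $\theta=\theta_Y$ in the second. Put $\rho=P(W_0\le w)\le dw$. Fix $\delta\in(0,1)$, and take $\epsilon=\delta^3$ and $N=[\delta/w]$. As $w\to0$,
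$$P\Big(\bigwedge_{i=1}^NW_i\le w\Big)=1-e^{-\theta N\rho}+o(1)\ge\theta N\rho-d^2\delta^2/2+o(1).$$

Let $i$ be the $\prec$-first element of $\{1,\dots,N\}$. Suppose that $W_i\le w$ and that $i$ is not a peak. Then either $W_i\le\delta w$, or some $i'$ outside the block, within distance $\delta^2/w$ of it, has $W_{i'}\le w$. These events have probabilities at most $d\delta^2$ and $2d\delta^2$. Thus
$$NP(W_0\le w,\ 0\text{ is a peak})\ge\theta N\rho-(d^2/2+3d)\delta^2+o(1).$$
Divide by $Nw\to\delta$, and recall that $\rho=w$ if $d=1$. For all $w$ up to some $w_0>0$, we obtain
$$P(W_0\le w,\ 0\text{ is not a peak})\le(1-\theta+4d^2\delta)w.$$

This bound persists when $\epsilon$ decreases. If $0$ is not an $\epsilon$-peak, then $W_0<\epsilon$. So for $\epsilon\le\delta^3\wedge w_0$ the bound holds for every $w$. $\square$

To reach intermediate values of the index later, we need one more notion. We say that $\mathbf T$ has an *independent part of weight* $\mathbf q\in[0,1]^d$ if there are nonnegative vectors $\mathbf T'_i\le\mathbf T_i$ such that

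- $(\mathbf T,\mathbf T')$ is independent of $\mathbf Y$;
- each $\mathbf T'_i$ is independent of $\{\mathbf T_k\}_{k\ne i}$;
- $P(T'_{ij}>t)\ge q_j\bar H_j(t)$ for all $t\ge0$.

Every $\mathbf T$ has an independent part of weight $\mathbf 0$, namely $\mathbf T'=\mathbf 0$.

**Proposition 2.2** *Let $\mathbf T\in\mathcal T(H,a)$ have an independent part of weight $\mathbf q$. For levels $\mathbf u$, write $p_j=p_{j,u_j}$ and $g=\sum_j\bar G_j(u_j)$. Then, for all $N\ge1$ and $\epsilon>0$,*
$$\frac{P(\mathbf M_N\not\le\mathbf u)}N\ge P(\mathbf X_1\not\le\mathbf u)-\sum_{j=1}^d\int_0^1\big((1-q_j)p_j(w)\big)\wedge2a(\epsilon/w)\,dw-\eta(\epsilon)g-\frac{Ng^2}\epsilon.$$

**Proof** Let $P_Y$ denote probability given $\mathbf Y$. Put $A_i=\{\mathbf X_i\not\le\mathbf u\}$, $\pi_i=P_Y(A_i)$ and $p=\sum_jp_j$, so that $\pi_i\le p(W_i)$. Let $\mathcal P$ be the set of $\epsilon$-peaks in $\{1,\dots,N\}$. For $i\in\mathcal P$, define
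$$B_i=\bigcup_{i'\in\mathcal P,\ i'\prec i}A_{i'},\qquad\sigma_i=\sum_{i'\in\mathcal P,\ i'\prec i}\pi_{i'}.$$

All the times $i'$ in this union are at distance at least $\epsilon/W_i$ from $i$. Treating those on the left and those on the right separately gives
$$P_Y(A_i\cap B_i)\le\pi_i\sigma_i+2a(\epsilon/W_i).$$
Also, the event $A_i'=\{\mathbf Y_i\mathbf T'_i\not\le\mathbf u\}\subset A_i$ is independent of $B_i$ under $P_Y$. Hence
$$P_Y(A_i\cap B_i)\le\pi_i\sigma_i+P_Y(A_i\setminus A_i')\le\pi_i\sigma_i+\sum_j(1-q_j)p_j(W_{ij}).$$
Since $a(\epsilon/W_i)\le a(\epsilon/W_{ij})$, the two estimates combine into
$$P_Y(A_i\setminus B_i)\ge\pi_i-\sum_j\big((1-q_j)p_j(W_{ij})\big)\wedge2a(\epsilon/W_{ij})-\pi_i\sigma_i.\tag{6}$$

The events $A_i\setminus B_i$, $i\in\mathcal P$, are disjoint and contained in $\{\mathbf M_N\not\le\mathbf u\}$. We sum (6) over $\mathcal P$ and take expectations. By (5),
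$$E(\pi_0;\ 0\text{ is not a peak})\le E(p(W_0);\ 0\text{ is not a peak})\le\eta(\epsilon)g.$$
So the first term contributes at least $N\big(P(\mathbf X_1\not\le\mathbf u)-\eta(\epsilon)g\big)$. The second term subtracts at most $N$ times the sum of integrals in the statement.

For the third term, fix $i'\in\mathcal P$. The peaks $i\succ i'$ with $W_i\le w$ are at distance at least $\epsilon/w$ from each other and from $i'$. Hence $\mathcal P$ contains at most $Nw/\epsilon$ of them. Applying (5) to the counting measure of their values gives
$$\sum_{i\in\mathcal P,\ i\succ i'}\pi_i\le Ng/\epsilon.$$
Therefore $E\sum_{i\in\mathcal P}\pi_i\sigma_i\le(Ng/\epsilon)\,E\sum_{i'=1}^N\pi_{i'}\le N^2g^2/\epsilon$. $\square$

**Theorem 2.3** *Let $\mathbf T\in\mathcal T(H,a)$ have an independent part of weight $\mathbf q$. For all normalized levels,*
$$-\log P(\mathbf M_n\le\mathbf u_n)\ge nP(\mathbf X_1\not\le\mathbf u_n)-\sum_{j=1}^d(1-q_j)(1-\kappa_j)\tau_j+o(1).$$
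*In particular, for every $\mathbf T\in\mathcal T(H,a)$, whenever these indices exist,*
$$\theta_{X_j}\ge\kappa_j,\qquad\theta_{\mathbf X}(\boldsymbol\tau)\ge1-\frac{\sum_j(1-\kappa_j)\tau_j}{\ell(\boldsymbol\tau)}.$$

**Proof** Take $\epsilon$ so small that $2\epsilon\le1-q_j$ whenever $q_j<1$. The $j$th integral in Proposition 2.2 is then at most $(1-q_j)\bar G_j(u_j)\Delta_j(u_j,\epsilon)$. Apply that proposition with $\mathbf u=\mathbf u_n$ and $N=[n/k]$, and multiply by $kN$. Its last term tends to $(\sum_j\tau_j)^2/(k\epsilon)$. Now let $n\to\infty$, $k\to\infty$ and $\epsilon\downarrow0$, in this order, using (1) and Proposition 2.1. $\square$

## 3 The range of the extremal index

We build factors that hold each high value about as long as the rate allows. Fix $\mathbf q\in[0,1]^d$ and put
$$b_m=-\log(1-a_m/d),\qquad L(s)=\min\{m\ge1:b_m\le s\},\quad s>0.$$
Thus $L(s)>m$ if and only if $s<b_m$.

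Independently for each $j$, take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $(1-q_j)\,ds/L(s)$ on every line $\{k\}\times(0,\infty)$. A point $(k,s)$ *covers* the times $k,\dots,k+L(s)-1$. Let $S''_{nj}$ be the least $s$ among the points covering $n$. It is exponential with rate $1-q_j$.

Let $S'_{nj}$ be further independent exponential variables with rate $q_j$, where rate zero means the value $\infty$. Define
$$S_{nj}=S'_{nj}\wedge S''_{nj},\qquad Q_j(s)=H_j^{-1}(e^{-s}),\qquad T^{\mathbf q}_{nj}=Q_j(S_{nj}),$$
with $Q_j(\infty)=0$. Everything is taken independent of $\mathbf Y$.

**Proposition 3.1** *The sequence $\mathbf T^{\mathbf q}$ belongs to $\mathcal T(H,a)$ and has an independent part of weight $\mathbf q$.*

**Proof** The sequence is stationary, and its margins are $H_j$ because $S_{nj}$ is standard exponential. For the independent part take $T'_{nj}=Q_j(S'_{nj})$. If $q_j>0$, its tail is $1-H_j^{q_j}\ge q_j\bar H_j$.

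Let $\mathcal C$ be generated by the points, in all coordinates, that cover both $0$ and $m$. In each coordinate their mean number is at most
$$\int_0^\infty\frac{(L(s)-m)_+}{L(s)}\,ds\le b_m.$$
So such a point exists with probability at most $d(1-e^{-b_m})=a_m$.

Events $A\in\sigma(\mathbf T^{\mathbf q}_i,i\le0)$ and $B\in\sigma(\mathbf T^{\mathbf q}_i,i\ge m)$ are independent given $\mathcal C$. Both $P(A\mid\mathcal C)$ and $P(B\mid\mathcal C)$ are constant on the event that there is no such point, so their variances are at most $a_m$. Their covariance, which equals $P(A\cap B)-P(A)P(B)$, is then at most $a_m$ in absolute value. $\square$

**Proposition 3.2** *Let $\mathbf T=\mathbf T^{\mathbf q}$ and $n\bar G_j(u_n)\to\tau>0$. For every $\epsilon>0$,*
$$-\log P(M_{nj}\le u_n)\le\tau\big(1-(1-q_j)\,c(\epsilon)\,\Delta_j(u_n,\epsilon)\big)+o(1),$$
*where $c(\epsilon)=\big(1\wedge\frac\epsilon d\big)\big(1-\frac{1-e^{-\epsilon}}\epsilon\big)$. This constant is positive and tends to $1$ as $\epsilon\to\infty$.*

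**Proof** We work in coordinate $j$ and omit that index. Write $u=u_n$, $S=S_1$, and
$$h(s)=P(Y_1Q(s)>u),\qquad\psi(s)=P\Big(\bigvee_{i=1}^{L(s)}Y_iQ(s)>u\Big).$$
Then $Eh(S)=\bar G(u)$ and $\psi\le1\wedge Lh$.

Consider the first $i\in\{1,\dots,N\}$ with $X_i>u$. The case $S_i=S_i'$ has probability at most $Nq\bar G(u)$. Otherwise $S_i=s$ for a point $(k,s)$ covering $i$. Let $I$ be the set of times in $\{1,\dots,N\}$ covered by that point. The factors are at least $Q(s)$ throughout $I$, so $i$ is the first time in $I$ with $Y_iQ(s)>u$.

For $k\le i<k+L(s)$, the minimum $S_i$ is attained by a point in $\{k\}\times ds$ with probability $(1-q)e^{-s}ds/L(s)$, independently of $\mathbf Y$. Sum first over $i\in I$, and then over the $N+L(s)-1$ values of $k$ for which $I\neq\emptyset$. This gives
$$P(M_N>u)\le Nq\bar G(u)+(1-q)\Big(N\,E\frac{\psi(S)}{L(S)}+E\psi(S)\Big).$$
By dominated convergence, $E\psi(S)\to0$. Hence (1) yields
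$$-\log P(M_n\le u_n)\le q\tau+(1-q)\,n\,E\frac{\psi(S)}{L(S)}+o(1).\tag{7}$$

Let $D=\{s:L(s)h(s)\ge\epsilon\}$ and $W=\bar F(Y_1)$. If $X_1>u$ and $S<b_{\lceil\epsilon/W\rceil}$, then $h(S)\ge W$ and $L(S)>\epsilon/W$, so $S\in D$. Given $W=w$, each of these two events says that $S$ is below a constant. Their intersection therefore has probability $p_u(w)\wedge(a(\epsilon/w)/d)$. Thus
$$E(h(S);S\in D)=P(X_1>u,S\in D)\ge\Big(1\wedge\frac\epsilon d\Big)\bar G(u)\Delta(u,\epsilon).\tag{8}$$

If $L(s)\le m$, then $L(s)h(s)\le mh(b_m)\to0$. Hence $\inf_DL\to\infty$. By the unit extremal index of $\mathbf Y$, the d.f. of $l\bigwedge_{i\le l}\bar F(Y_i)$ converges uniformly to $1-e^{-x}$ as $l\to\infty$. So, uniformly on $D$,
$$\psi=1-e^{-Lh}+o(1)\le Lh\Big(\frac{1-e^{-\epsilon}}\epsilon+o(1)\Big).$$
Use this on $D$ and $\psi\le Lh$ elsewhere. By (8),
$$E\frac{\psi(S)}{L(S)}\le\bar G(u)\big(1-c(\epsilon)\Delta(u,\epsilon)+o(1)\big),$$
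and (7) gives the result. $\square$

The two bounds meet under the condition
$$\lim_{u\to\infty}\Delta_j(u,\epsilon)=1-\kappa_j\quad\text{for all }\epsilon>0\text{ and }j=1,\dots,d.\tag{9}$$

**Theorem 3.3** *Under (9), the set of vectors $(\theta_{X_1},\dots,\theta_{X_d})$ attained by factors in $\mathcal T(H,a)$ is exactly $\prod_{j=1}^d[\kappa_j,1]$. For $\mathbf T^{\mathbf q}$, the marginal indices exist and*
$$\theta_{X_j}=\kappa_j+q_j(1-\kappa_j).$$

**Proof** Theorem 2.3 and (2) exclude all other vectors. For $\mathbf T^{\mathbf q}$, combine Theorem 2.3, with a single nonzero $\tau_j$, and Proposition 3.2, with $\epsilon\to\infty$. $\square$

## 4 Unit extremal index

Condition (9) is not assumed in this section.

**Theorem 4.1** *The sequence $\mathbf X$ has unit extremal index for every $\mathbf T\in\mathcal T(H,a)$ if and only if $\Delta_j(u,\epsilon)\to0$ as $u\to\infty$, for all $j$ and all $\epsilon>0$.*

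**Proof** The condition says that every $\kappa_j$ equals $1$. It is sufficient by Theorem 2.3 and (2).

Conversely, suppose that $\Delta_j(x_k,\epsilon)\ge\delta>0$ along some $x_k\to\infty$. We may assume that $n_k=[1/\bar G_j(x_k)]$ is strictly increasing. Complete $u_{n_k}=x_k$ to a sequence with $n\bar G_j(u_n)\to1$. For $\mathbf T^{\mathbf 0}$, Proposition 3.2 gives $\limsup_nP(M_{nj}\le u_n)>e^{-1}$. $\square$

**Remark 4.2** Suppose that $H_j$ is continuous, and let $a^{-1}(v)=\#\{m:a_m\ge v\}$. Up to factors depending only on $\epsilon$, the quantity $\Delta_j(u,\epsilon)$ is comparable with
$$P\big(\bar F_j(Y_{1j})\,a^{-1}(\bar H_j(T_{1j}))\ge\epsilon\ \big|\ X_{1j}>u\big).$$
So the criterion compares two times at a typical exceedance. The time for which the factor may remember its level must be negligible relative to the return period of the level of $Y_{1j}$.

We now remove all restrictions on the dependence of the factors, other than ergodicity.

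**Theorem 4.3** *For given margins $H_j$, the following are equivalent:*

1. *$\mathbf X$ has unit extremal index for every ergodic $\mathbf T$;*
2. *$\mathbf X$ has unit extremal index for every strong-mixing $\mathbf T$;*
3. *for every $j$,*
$$\lim_{v\downarrow0}\limsup_{u\to\infty}\frac1{\bar G_j(u)}\int_0^1p_{j,u}(w)\wedge v\,dw=0.\tag{10}$$

**Proof** Strong mixing implies ergodicity, so 1 implies 2.

Suppose that (10) fails. Then there are $\delta>0$ and $x_k\to\infty$, $k\ge2$, such that
$$\int_0^1p_{j,x_k}(w)\wedge k^{-1}\,dw\ge\delta\bar G_j(x_k)$$
and $m_k=\lceil1/\bar G_j(x_k)\rceil$ is strictly increasing. Put $m_1=0$ and $a_m=1/k$ for $m_{k-1}<m\le m_k$. For $w\ge\bar G_j(x_k)$ we have $a(1/w)\ge1/k$. Hence $\Delta_j(x_k,1)\ge\delta-1/k$, and 2 fails by Theorem 4.1.

Now assume (10), let $\mathbf T$ be ergodic, and fix normalized levels. Define
$$f_{nj}(t)=nP(Y_{1j}t>u_{nj}),\qquad f_n(\mathbf t)=nP(\mathbf Y_1\mathbf t\not\le\mathbf u_n).$$
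We first prove a law of large numbers for $f_n(\mathbf T_i)$. For $B\in\sigma(\mathbf T)$,
$$E(f_{nj}(T_{1j});B)\le n\int_0^1p_{j,u_{nj}}(w)\wedge P(B)\,dw.$$
So $\{f_{nj}(T_{1j})\}_n$ is uniformly integrable, and so is $\{f_n(\mathbf T_1)\}_n$.

Each $f_{nj}$ is monotone. Moreover, $f_n=\Phi_n(f_{n1},\dots,f_{nd})$, where $\Phi_n(\mathbf x)=nP(\bigcup_j\{W_{1j}<x_j/n\})$ vanishes at $\mathbf 0$ and is $1$-Lipschitz for the sum norm. By the theorems of Helly and Arzelà–Ascoli, every subsequence of $f_n(\mathbf T_1)$ has a further subsequence converging almost surely, and hence in $L^1$. The mean ergodic theorem holds uniformly on relatively compact subsets of $L^1$. Therefore
$$\frac1n\sum_{i=1}^nf_n(\mathbf T_i)-nP(\mathbf X_1\not\le\mathbf u_n)\to0\quad\text{in }L^1.$$
It remains to show that
$$P(\mathbf M_n\le\mathbf u_n)-E\exp\Big(-\frac1n\sum_{i=1}^nf_n(\mathbf T_i)\Big)\to0.\tag{11}$$

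Fix $K$ and discard the times with $f_n(\mathbf T_i)>K$. This changes each term of (11) by at most $E(f_n(\mathbf T_1);f_n(\mathbf T_1)>K)$, which is uniformly small for large $K$. Let $A_i=\{\mathbf X_i\not\le\mathbf u_n\}$ at the remaining times, and $A_i=\emptyset$ at the discarded ones. Then $A_i\subset\{W_i\le K/n\}$.

Let $P_T$ denote probability given $\mathbf T$, and form $k$ blocks of length $[n/k]$. By the block argument and the strong mixing of $\mathbf Y$, the probability $P_T(\bigcap_iA_i^c)$ factorizes over the blocks, up to an error $o(1)$ that is uniform in $\mathbf T$. If $\xi$ counts the times in a block $J$ with $W_i\le K/n$, then
$$0\le\sum_{i\in J}P_T(A_i)-P_T\Big(\bigcup_{i\in J}A_i\Big)\le E(\xi-1)_+=E\xi-P(\xi\ge1)\le(dK/k)^2+o(1).$$
The last step uses the unit extremal index of $\mathbf Y$. Consequently,
$$P_T\Big(\bigcap_{i=1}^nA_i^c\Big)=\exp\Big(-\sum_{i=1}^nP_T(A_i)\Big)+O(d^2K^2/k)+o(1).$$
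Letting $n$, $k$ and $K$ tend to infinity in turn proves (11). $\square$

The next result shows how far each of the two tail assumptions of [14] can be relaxed.

**Corollary 4.4** *(i) If $F_j$ is Pareto-type with index $\beta_j$, then (10) holds if and only if*
$$r_j=E(T_{1j}^{\beta_j})<\infty\quad\text{and}\quad\bar G_j(u)\sim r_j\bar F_j(u).$$

*(ii) Condition (10) holds for all bounded factors if and only if $\limsup_{x\to\infty}\bar F_j(x)/\bar F_j(2x)<\infty$. This is already necessary for standard uniform factors.*

**Proof** Omit $j$ and write $T=H^{-1}(1-V)$ with $V$ uniform. The integral in (10) equals $P(X>u,V<v)$. So (10) says that
$$\lim_{v\downarrow0}\liminf_{u\to\infty}\frac{P(X>u,V\ge v)}{\bar G(u)}=1.$$

(i) The factor is bounded on $\{V\ge v\}$. Hence $P(X>u,V\ge v)/\bar F(u)\to r(v)=E(T^\beta;V\ge v)$, and $r(v)\uparrow r$ as $v\downarrow0$. In particular, $\limsup\bar F/\bar G\le1/r$. If $r=\infty$, the lower limit above is zero for every $v$. If $r<\infty$, the condition becomes $\liminf\bar F/\bar G=1/r$.

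(ii) Suppose that $T\le t_1$, and choose $t_0>0$ with $\bar H(t_0)>0$. Then $P(X>u,V<v)\le v\bar F(u/t_1)$ and $\bar G(u)\ge\bar H(t_0)\bar F(u/t_0)$, which proves sufficiency. For uniform $T$,
$$\frac{P(X>u,V\ge v)}{\bar G(u)}\le\frac{2\,\bar F(u/(1-v))}{v\,\bar F(u/(1-v/2))}.$$
If $\bar F(x)/\bar F(2x)$ is unbounded, so is $\bar F(x)/\bar F(\lambda x)$ for every $\lambda>1$. The right-hand side then has lower limit zero. $\square$

## 5 Equal tail indices and tail independence

Throughout this section, $F_j$ and $H_j$ are both Pareto-type with the same index $\beta_j$. Then $G_j$ is also Pareto-type with that index (Embrechts and Goldie [13] 1980). Fatou's lemma gives
$$\liminf_{u\to\infty}\frac{\bar G_j(u)}{\bar H_j(u)}\ge E(Y_{1j}^{\beta_j}),\qquad\liminf_{u\to\infty}\frac{\bar G_j(u)}{\bar F_j(u)}\ge E(T_{1j}^{\beta_j}).\tag{12}$$

**Proposition 5.1** *For every rate and every $\epsilon>0$, we have $\Delta_j(u,\epsilon)-\Delta_j(u,1)\to0$. Thus (9) holds as soon as each $\Delta_j(u,1)$ converges.*

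**Proof** Omit $j$. A change of variable gives
$$\bar G(u)\Delta(u,\epsilon)=\int_0^\infty\big(\epsilon p_u(\epsilon w)\big)\wedge a(1/w)\,dw.$$
We compare this integral with the one for $\epsilon=1$.

Fix $\delta>0$. We have $y(w)/y(\epsilon w)\to\epsilon^{1/\beta}$ as $w\to0$. By the uniform convergence theorem (Bingham *et al.* [4] 1987), there are $w_0<1\wedge\epsilon^{-1}$ and $t_0$ such that
$$|\epsilon p_u(\epsilon w)-p_u(w)|\le\delta p_u(w)\quad\text{whenever }w\le w_0\text{ and }u/y(w)\ge t_0.$$
This range contributes at most $\delta\bar G(u)$ to the difference.

The range $u/y(w)<t_0$ is the interval $w<\bar F(u/t_0)$. Its length is at most $\bar G(u)/\bar H(t_0)$, and $a(1/w)\to0$ uniformly on it. So it contributes $o(\bar G(u))$.

For $w>w_0$ and large $u$, both minima equal their first arguments, by (3). The difference over this range is therefore
$$\Big|\int_{\epsilon w_0}^{w_0}p_u(w)\,dw\Big|=(1+o(1))\,\bar H(u)\Big|\int_{\epsilon w_0}^{w_0}y(w)^\beta dw\Big|.$$
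By (12), this is $o(\bar G(u))$ if $E(Y^\beta)=\infty$. Otherwise it is eventually at most $\delta\bar G(u)$, provided that $w_0$ was chosen small enough. $\square$

**Theorem 5.2** *Suppose that, for some $c_1,c_2,\mu,\nu>0$,*
$$\bar F_j(x)\sim c_1x^{-\beta_j}(\log x)^{\mu-1},\qquad\bar H_j(x)\sim c_2x^{-\beta_j}(\log x)^{\nu-1},$$
*and that $\log a_m/\log m\to-\gamma$, with $0\le\gamma\le\infty$. Then $\Delta_j(u,1)\to1-\kappa_j$, where*
$$\kappa_j=\frac1{B(\nu,\mu)}\int_0^{\gamma/(1+\gamma)}s^{\nu-1}(1-s)^{\mu-1}ds,$$
*with upper limit $1$ if $\gamma=\infty$. The values of $\theta_{X_j}$ attained in $\mathcal T(H,a)$ are exactly $[\kappa_j,1]$. For $\mu=\nu=1$ this interval is $[\gamma/(1+\gamma),1]$.*

**Proof** Raising the variables to the power $\beta_j$, we may assume that $\beta_j=1$. Then $y(w)\sim c_1w^{-1}(\log(1/w))^{\mu-1}$ as $w\to0$. Put $K_u=u^{-1}(\log u)^{\mu+\nu-1}$ and substitute $w=u^{s-1}$. Uniformly for $s$ in compact subsets of $(0,1)$,
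$$p_u(w)\,\frac{dw}{ds}\sim c_1c_2K_u\,s^{\nu-1}(1-s)^{\mu-1}.\tag{13}$$

We check that the two ends are negligible. Let $0<\delta<1/4$, let $u$ be large, and let $C$ denote constants independent of $\delta$. For $w\ge u^{-\delta}$,
$$p_u(w)\le Cu^{-1}(\log u)^{\nu-1}(1\vee y(w)).$$
So this range contributes at most $C\delta^\mu K_u$ to $\int p_u$.

At the other end, put $w_u=u^{-1}(\log u)^{\mu-1}$. For $w_u\le w\le u^{\delta-1}$ we have $u/y(w)\ge w/(Cw_u)$. Thus
$$\int_0^{u^{\delta-1}}p_u(w)\,dw\le w_u+w_u\int_1^{u^{2\delta}}\bar H(x/C)\,dx\le C\delta^\nu K_u.$$
It follows that $\bar G(u)\sim c_1c_2B(\nu,\mu)K_u$.

For fixed $s\in(0,1)$, we have $\log p_u(w)/\log u\to-s$ and $\log a(1/w)/\log u\to-\gamma(1-s)$. So $p_u(w)\wedge a(1/w)$ is eventually equal to $p_u(w)$ if $s>\gamma/(1+\gamma)$, and is $o(p_u(w))$ if $s<\gamma/(1+\gamma)$. Together with (13), this gives the limit of $\Delta_j(u,1)$.

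The proof of Theorem 3.3 treats each coordinate separately, so the range follows from Proposition 5.1. $\square$

In Theorem 5.2 we have $E(Y_{1j}^{\beta_j})=\infty$. By (12), this implies
$$\bar H_j(u)=o(\bar G_j(u)).\tag{14}$$
Under (14), the decrease of the index is not reflected in any lagged tail dependence coefficient.

**Proposition 5.3** *Assume (14) for all $j$, and let $\mathbf T$ be any sequence satisfying (b). Then $X_{0j}$ and $X_{mj'}$ are tail independent for all $m\ne0$ and all $j,j'$. The same holds for $m=0$ if $Y_{0j}$ and $Y_{0j'}$ are tail independent.*

**Proof** Let $U=W_{0j}\vee W_{mj'}$. If $m\ne0$ and $U\le w<\epsilon/|m|$, then one of the times $0,m$ is not an $\epsilon$-peak. So $P(U\le w)\le2\eta(\epsilon)w$, and Proposition 2.1 gives $P(U\le w)=o(w)$. For $m=0$ this is the hypothesis.

Given $\delta>0$, choose $w_0$ with $P(U\le w)\le\delta w$ for $w\le w_0$. Put $p=p_{j,u_{nj}}+p_{j',u_{nj'}}$. Conditioning on $\mathbf Y$ and using (5),
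$$nP(X_{0j}>u_{nj},X_{mj'}>u_{nj'})\le nE\,p(U)\le\delta(\tau_j+\tau_{j'})+np(w_0)+o(1).$$
Finally, $np(w_0)\to0$ by (14) and regular variation. $\square$

**Theorem 5.4** *Assume (9) and (14) for all $j$, and suppose that the components of $\mathbf Y_1$ are pairwise tail independent.*

*(i) Every multivariate extremal index attained in $\mathcal T(H,a)$ satisfies $\theta_{\mathbf X}(\boldsymbol\tau)\ge\sum_j\kappa_j\tau_j/\sum_j\tau_j$. Each of the functions*
$$\theta_{\mathbf X}(\boldsymbol\tau)=\frac{\sum_j\theta_j\tau_j}{\sum_j\tau_j},\qquad\kappa_j\le\theta_j\le1,\tag{15}$$
*is attained.*

*(ii) If the vectors $\mathbf Y_n$ are i.i.d., no other function is attained. More precisely, whenever the marginal indices $\theta_{X_j}$ exist, the counts $\#\{i\le n:X_{ij}>u_{nj}\}$ converge jointly in law to independent Poisson variables with means $\theta_{X_j}\tau_j$.*

**Proof** (i) Proposition 5.3 gives $\ell(\boldsymbol\tau)=\sum_j\tau_j$, so the inequality follows from Theorem 2.3. Choose $\mathbf q$ with $\theta_j=\kappa_j+q_j(1-\kappa_j)$. For $\mathbf T^{\mathbf q}$, the same theorem bounds $-\log P(\mathbf M_n\le\mathbf u_n)$ below by $\sum_j\theta_j\tau_j+o(1)$. By (1) and the union bound, this quantity is at most $-\sum_j\log P(M_{nj}\le u_{nj})+o(1)$. Theorem 3.3 completes the argument.

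(ii) Fix $j$ with $\tau_j>0$, and put $R_{nj}=\sum_{i=1}^n\bar F_j(u_{nj}/T_{ij})$. These variables are tight, since $ER_{nj}\to\tau_j$. By (14), $\bigvee_{i\le n}T_{ij}/u_{nj}\to0$ in probability. So the summands are uniformly negligible and, for every $x>0$,
$$\sum_{i=1}^n\bar F_j(x^{-1/\beta_j}u_{nj}/T_{ij})=xR_{nj}+o_P(1).$$

The levels $x^{-1/\beta_j}u_{nj}$ are normalized for $x\tau_j$. Conditioning on $\mathbf T$, we obtain
$$Ee^{-xR_{nj}}=P(M_{nj}\le x^{-1/\beta_j}u_{nj})+o(1)\to e^{-x\theta_{X_j}\tau_j}.$$
Hence $R_{nj}\to\theta_{X_j}\tau_j$ in probability.

Given $\mathbf T$, exceedances at different times are independent. By Proposition 5.3, the expected number of times with exceedances in two coordinates tends to zero. The Poisson limit theorem for independent rare events, applied conditionally on $\mathbf T$, gives the joint limit. The probability that all counts vanish then yields (15). $\square$

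In case (ii), an index below one therefore produces no clusters in the limit. A fraction $1-\theta_{X_j}$ of the expected number of exceedances is carried by samples of vanishing probability.

The argument also covers univariate sequences $\mathbf Y$ that have clusters of their own.

**Proposition 5.5** *Let $d=1$, and replace the unit index in (a) by an extremal index $\theta_Y$. Suppose that $P(Y_2\le x,\dots,Y_k\le x\mid Y_1>x)\to\theta_Y$ as $x\to\infty$, for some $k\ge2$. If $E(T_1^\beta)=\infty$ and $\Delta(u,1)\to1-\kappa$, then the least extremal index attained in $\mathcal T(H,a)$ is $\kappa\theta_Y$.*

**Proof** Condition (9) holds by Proposition 5.1. For $d=1$ and $q=0$, the right-hand side of (6) is $\phi(W_i)-\pi_i\sigma_i$, where $\phi(w)=(p_u(w)-2a(\epsilon/w))_+$ is nonincreasing. Applying (5) to $\phi$ in the proof of Proposition 2.2 gives, for $\epsilon\le1/2$,
$$P(M_N>u)\ge N\bar G(u)(1-\eta(\epsilon))(1-\Delta(u,\epsilon))-N^2\bar G(u)^2/\epsilon.$$
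By (1) and Proposition 2.1, $-\log P(M_n\le u_n)\ge\kappa\theta_Y\tau+o(1)$.

For the reverse inequality take $\mathbf T^{\mathbf 0}$ and $\epsilon\ge1$. Relations (7) and (8) did not use the unit index. On $D$ we have $\psi/L\le h/\epsilon$. Outside $D$ we have $h<\epsilon/L$. Considering the last exceedance shows that
$$P\Big(\bigvee_{i=1}^LY_i>x\Big)\le k\bar F(x)+L\,P(Y_1>x,Y_2\le x,\dots,Y_k\le x).$$
So, given $\delta>0$, there is $m$ such that $\psi/L\le(\theta_Y+\delta)h$ outside $D$ whenever $L>m$.

The set $\{L\le m\}$ contributes at most $h(b_m)=O(\bar F(u))$ to $E(\psi(S)/L(S))$, which is $o(\bar G(u))$ by (12). Therefore
$$E\frac{\psi(S)}{L(S)}\le\bar G(u)\big(\epsilon^{-1}+(\theta_Y+\delta)\kappa+o(1)\big).$$
Insert this in (7), and let $\delta\downarrow0$ and $\epsilon\to\infty$. $\square$

## 6 Some particular cases

In these examples $d=1$, and $\mathbf Y$ is any sequence satisfying (a) with the indicated margin.

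**Example 1** (A max-autoregression attaining the bound) Let $\bar F(x)=x^{-\beta}$, $x\ge1$. For instance, $\mathbf Y$ may be i.i.d., or the pARMAX sequence of [14, Example 4]. Let $Z_n$ be i.i.d. with $P(Z_n>x)=x^{-\beta-1}$, $x\ge1$, and take
$$T_n=(T_{n-1}-1)\vee Z_n=\bigvee_{k\ge0}(Z_{n-k}-k).$$
This is an analogue, for maxima, of the heavy-tailed Lindley process studied by Asmussen ([1], 1998). We have
$$\bar H(x)\sim\sum_{k\ge0}(x+k)^{-\beta-1}\sim x^{-\beta}/\beta.$$

If $T_0\le m$, the variables $T_n$, $n\ge m$, do not depend on the past up to time $0$. Hence $\alpha_T(m)\le\bar H(m)\wedge\frac14$. By Theorems 2.3 and 5.2,
$$-\log P(M_n\le u_n)\ge\tau\beta/(1+\beta)+o(1).$$

Now let $\beta/(1+\beta)<s<1$. Since $\bigvee_{i\le n}T_i\le T_0\vee\bigvee_{i\le n}Z_i$, we have $P(\bigvee_{i\le n}T_i>n^{s/\beta})\to0$. Moreover, $E(T_1^\beta;T_1\le t)\sim\log t$ and $\bar G(u)\sim u^{-\beta}\log u$. So
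$$nP(X_1>u_n,\ T_1\le n^{s/\beta})\to s\tau.$$
By (1), $-\log P(M_n\le u_n)\le s\tau+o(1)$. We conclude that
$$\theta_X=\frac{\beta}{1+\beta},$$
although $\mathbf X$ is tail independent at all nonzero lags.

**Example 2** (Geometric mixing is not enough) Let $\bar F(x)=1/x$ for $x\ge1$, let $\bar H(x)\sim x^{-1}\exp(\log x/\log\log x)$, and let $a_m=e^{-m}$. Then $\int_0^wp_u=I(uw)/u$ for $w\le1$, where
$$I(x)=\int_0^x\bar H(t)\,dt\sim\exp(\log x/\log\log x)\,\log\log x.$$
Thus $I(cu/\log u)/I(u)\to1/e$ for every $c>0$.

For $w\le1/(2\log u)$ we have $a(1/w)\le u^{-2}$. For $w\ge2/\log u$ and large $u$, we have $a(1/w)>p_u(w)$ by (3). Hence $\kappa=1/e$. Every index in $[1/e,1]$ is obtained with geometrically mixing factors, and again $\mathbf X$ is tail independent at all nonzero lags.

**Example 3** (A finite moment of order $\beta$ is not enough) Let $\bar F(x)=\bar H(x)\sim x^{-\beta}(\log x)^{-2}$, so that $r=E(T_1^\beta)<\infty$. By dominated convergence,
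$$\bar G(u)=2E\big(\bar F(u/T_1);T_1\le\sqrt u\big)+\bar F(\sqrt u)^2\sim2r\bar F(u).$$

Take any rate. For fixed $v\in(0,1)$ and large $u$, relation (3) shows that $p_u(w)\le a(1/w)$ when $w\ge v$, and that $a(1/w)\le v$ when $p_u(w)>v$. Hence
$$\bar G(u)\Delta(u,1)\ge\int_v^1p_u(w)\,dw,\qquad\bar G(u)\big(1-\Delta(u,1)\big)\ge\int_0^1(p_u(w)-v)_+\,dw.$$
Both integrals are asymptotic to $r(v)\bar F(u)$, with $r(v)$ as in Corollary 4.4. Letting $v\downarrow0$ gives $\kappa=1/2$.

So every index in $[1/2,1]$ occurs, however fast the rate. The moment of order greater than $\beta$ required in [14] cannot simply be replaced by the moment of order $\beta$, which is how the assumption is restated in Section 5 of that paper.

**Example 4** (Light tails and uniform factors) Let $\bar F(x)=e^{-x}$, and let the factors be standard uniform. With $w=e^{-u-z}$, we have $p_u(w)=z/(u+z)$ for $z>0$, and $p_u(w)=0$ otherwise. Thus $\bar G(u)\sim e^{-u}/u$ and
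$$\Delta(u,\epsilon)\sim\int_0^\infty\Big(\frac{uz}{u+z}\wedge\frac{u\,a(\epsilon e^{u+z})}\epsilon\Big)e^{-z}\,dz.$$
The integral is at most $u\,a(\epsilon e^u)/\epsilon$. For $\epsilon=1$, the range $1\le z\le2$ bounds it below by a constant multiple of $1\wedge u\,a(e^{u+2})$. By Theorem 4.1, all uniform factors with rate $a$ preserve the unit extremal index if and only if $a_m\log m\to0$.
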